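# The Cost of Compressing Private Information in Dynamic Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much private information an agent must retain in a finite dynamic game of horizon $T$. We concentrate on perfectly controlled dynamics, where the state is the last action profile. For this class, Tavafoghi, Ouyang and Teneketzis proposed an agent's last action and current observation as his sufficient private information.

We show that, for fixed alphabets and bounded stage utilities, $m$ bits of private memory always support an $O(T/m+1)$-equilibrium, and that this order is optimal. In one fixed, time-invariant, two-agent zero-sum game with deterministic partial observations, every $m$-bit strategy of agent 1 falls short of the value by at least $T/(24m)-10$. This includes randomized and time-dependent strategies, so every exact equilibrium needs exponentially many private states.

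The bound survives arbitrarily noisy private observations, up to a factor of order $\log m$, if either part of one agent's action is public or the game is periodic with a period depending on $m$. Outside this class, we give a fixed zero-sum game in which every strategy of agent 1 with $o(T)$ bits loses a constant per stage.

## I. Introduction

We study the limits of information compression in dynamic games with asymmetric information. The sufficient information approach of Tavafoghi, Ouyang and Teneketzis [1] replaces each agent's private history by a recursively updated statistic $S_t^i$, and the common history by a belief. The gain is largest when the domain of $S_t^i$ does not grow with time.

Three classes of games are given such a statistic in [1, Section V-C], and only one of them has hidden actions. In that class each agent's local state is his own previous action, and the proposed statistic is $S_t^i=(A_{t-1}^i,Y_t^i)$. The proposal is natural, since the system forgets everything after one step. However, the agents need not forget. An old observation can be informative about what another agent remembers, and hence about what he will do.

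We show that the statistic cannot be repaired by enlarging it to any set of subexponential size. We also determine the order of the best accuracy that a given amount of memory guarantees in this class. Our lower bounds use zero-sum games, so they apply to every equilibrium and every approximate equilibrium.

### A. Related Literature

The approach of [1] has a counterpart for teams [2] and is developed further for hidden actions in [3]. Tang, Subramanian and Teneketzis [4] prove that equilibria exist under every strategy-independent, mutually sufficient compression. They also show that exact equilibria based on common beliefs can fail to exist. The obstruction here is different. We give the agent his entire common history for free, allow every recursive compression of his private history, and ask only for approximate optimality. Positive results on truncating histories appear in [5], under information sharing and observability, and in [6] for infinite horizons.

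Earlier memory lower bounds have other causes. Deterministic automata in repeated games can be exploited because they lack randomness [7]. The bounds of [8] concern pure strategies and grow with the number of states. The lower bound of [9] concerns memory that the opponent can see. We know of no earlier bound, for a fixed game and randomized private memory, in which the number of bits is linear in the horizon.

The closest construction is that of Gensbittel, Pęski and Renault [10], who prove that the space of information structures is not totally bounded. They deal the terms of a Markov chain alternately to two players, ask for reports, and penalize the first inconsistent report. We borrow this idea. Their games are static, their action sets grow with the chain, and their payoff gap is a very small constant.

We replace their chain by a standard one-time authentication code [11], [12]. We then make the agents generate and verify the chain themselves, with fixed action sets, in a system that stores only their last actions. The upper bound uses a standard restart argument.

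### B. Contribution

We prove four results.

1. Under perfectly controlled dynamics, $m$ bits support an $O(T/m+1)$-equilibrium for any number of agents (Theorem 1).
2. One time-invariant zero-sum game, with deterministic observations and no common observation, matches this order (Theorem 2).
3. The lower bound loses only a logarithmic factor when private observations have full support and are arbitrarily close to uniform. This version needs either a public component of one agent's action or a periodic game (Theorem 3).
4. In the general model of [1], under all its standing assumptions, a fixed game can require $\Omega(T)$ bits even for constant accuracy per stage (Theorem 4).

### C. Organization

Section II gives the model, and Section III defines bounded private memory. Section IV constructs the game behind the lower bounds. Section V states the main results, Section VI discusses them, and Section VII concludes. The Appendix contains the proofs.

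### D. Notation

Subscripts denote time and superscripts denote agents. We write $-i$ for the agents other than $i$, and $\mathbb F_q$ for the field with $q$ elements. Logarithms are to base 2, except for $\ln$. The memory size $m$ is a positive integer.

## II. Model

*1) System dynamics:* We use the model of [1], with all sets finite. At each stage $t=1,\dots,T$, the agents simultaneously choose actions $A_t^i\in\mathcal A^i$. The next state $X_{t+1}$ is a random function of $(X_t,A_t)$. The initial state has full support.

*2) Information structure:* Before acting, agent $i$ receives a private observation $Y_t^i\in\mathcal Y^i$, and all agents may receive a common observation $Z_t$. These are functions of $(X_t,A_{t-1})$ and of mutually independent noises. The common information is $C_t=Z_{1:t}$. Agent $i$ knows $(C_t,Y_{1:t}^i,A_{1:t-1}^i)$.

*3) Strategies and utilities:* Under a profile $g$ of behavioral strategies, agent $i$ receives
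$$J^i(g)=\mathbb E^g\sum_{t=1}^T u_t^i(X_t,A_t).$$
The profile is an *$\varepsilon$-equilibrium* if no agent can increase his total utility by more than $\varepsilon$ with any strategy. A game is *time-invariant* if its transitions, observation laws and utilities do not depend on $t$. One such description defines a game for every horizon.

Besides finiteness, [1] makes two standing assumptions. Under every fixed sequence of action profiles:

- **(A2)** every state has positive probability at every time;
- **(A3)** every joint sequence of private observations has positive probability.

### A. Perfectly Controlled Dynamics

The dynamics are *perfectly controlled* if $X_{t+1}=A_t$. Utilities then depend on two consecutive action profiles, as in a repeated game with switching costs. In [1, Section II-A] this class has no common observation. Theorem 1 allows one, and each lower bound specifies whether it uses one.

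Assumption (A2) cannot hold in a nontrivial game of this class. Assumption (A3) holds when the private observation laws have full support.

## III. Bounded Private Memory

**Definition 1.** An *$m$-bit strategy* of agent $i$ has a private memory $M_t$ with at most $2^m$ values at each time, and satisfies
$$M_t\sim\phi_t(\cdot\mid M_{t-1},A_{t-1}^i,Y_t^i,C_t),\qquad A_t^i\sim\sigma_t(\cdot\mid M_t,C_t).$$
The kernels $\phi_t$ and $\sigma_t$ are arbitrary and may depend on $T$.

A sufficient information based (SIB) strategy in [1] depends on a recursively updated statistic $S_t^i\in\mathcal S_t^i$ and on a belief that is a function of $C_t$. It is therefore an $m$-bit strategy whenever $|\mathcal S_t^i|\le 2^m$ for all $t$. This remains true if the compression depends on the predicted strategy profile, as [1, Definition 4] permits. Every SIB perfect Bayesian equilibrium (SIB-PBE) is a $0$-equilibrium.

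**Definition 2.** In a two-agent zero-sum game with value $v_T$ for agent 1, the *loss* of a strategy $g^1$ is
$$\operatorname{loss}(g^1)=v_T-\min_{g^2}J^1(g^1,g^2).$$

If $g$ is an $\varepsilon$-equilibrium, then $J^1(g)\ge v_T-\varepsilon$ and $\min_{\tilde g^2}J^1(g^1,\tilde g^2)\ge J^1(g)-\varepsilon$. Hence
$$\varepsilon\ge\tfrac12\operatorname{loss}(g^1).\tag{1}$$

## IV. The Recall Game

We define a time-invariant zero-sum game $\Gamma_q$ with perfectly controlled dynamics and no common observation. The agents take turns writing keys. Each new key receives a tag computed from the opponent's current key. Later the agents must replay their keys and tags in order, and each report serves to verify the next one.

### A. Rules

A *key* is a pair $\kappa=(\alpha,\beta)\in\mathbb F_q^2$. The *tag* of $\kappa'=(\alpha',\beta')$ under $\kappa$ is
$$h(\kappa,\kappa')=\beta+\alpha\alpha'+\alpha^2\beta'.$$

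An action of agent $i$ sets three *registers*: a key $\kappa^i$, a tag $\tau^i\in\mathbb F_q$, and a status, *in* or *out*. Agent 2 has a fourth register, an *anchor* in $\mathbb F_q^2$. His action also names the *label* of the next stage. Thus $X_t$ contains the label of stage $t$ and the registers left by the previous stage. The initial state is uniform. Agent $i$ is *valid* in a state if $\tau^i=h(\kappa^{-i},\kappa^i)$.

Each agent observes one symbol of $\mathbb F_q$, computed from $X_t$ as in Table I. The symbol is $0$ unless the table says otherwise, and validity is coded as $1$ or $0$. Agent 1 also observes the label.

**Table I. Rules of a stage.** Registers not mentioned must stay unchanged. NEW is always an allowed next label.

| Label | Changes to registers | Symbol observed | Next label |
|---|---|---|---|
| NEW | Any, but both statuses must be *in* and the anchor must equal agent 2's key | | WRITE₁ |
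| WRITE₁ | Agent 1 may change his key | Agent 2 sees $h(\kappa^1,\kappa^2)$ | WRITE₂ or REWIND |
| WRITE₂ | Agent 2 may change his key | Agent 1 sees $h(\kappa^2,\kappa^1)$ | WRITE₁ |
| REWIND | Agent 2 must set his key to the anchor | Agent 1 sees $h(\kappa^2,\kappa^1)$ | READ₁ |
| READ₁ | Agent 1 may change his key and tag | | CHECK₂ |
| CHECK₂ | Agent 2 may go *out* | Agent 2 sees whether agent 1 is valid | READ₂ |
| READ₂ | Agent 2 may change his key and tag | | CHECK₁ |
| CHECK₁ | Agent 1 may go *out* | Agent 1 sees whether agent 2 is valid | READ₁ |

Every action is always available. An action that breaks the rules of the table is a *violation*. The stage utility is the sum of three transfers between the agents.

- **Fine.** An agent who commits a violation pays $3$.
- **Challenge.** A *challenge* occurs at CHECK$_i$ if both agents are *in* in $X_t$ and agent $i$ goes *out*. Agent $i$ wins $1$ if his opponent is invalid in $X_t$, and loses $1$ otherwise.
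- **Fee.** Agent 2 pays $1/4$ at every NEW stage.

### B. Honest Play

A *block* runs from a NEW stage until just before the next one, or until the horizon. We define the following terms within a block, as long as no violation has occurred in it.

Let $\kappa(0)$ be the anchor, and let $\kappa(1),\dots,\kappa(K)$ be the keys chosen at the WRITE stages. Odd positions belong to agent 1 and even positions to agent 2. One stage after writing $\kappa(k)$, if the block continues, its owner sees
$$\tau(k)=h(\kappa(k-1),\kappa(k)).$$
If the block reaches REWIND, then $K$ is odd. *Report $k$* is the key and tag loaded at the $k$-th READ stage. It is *true* if $k\le K$ and it equals $(\kappa(k),\tau(k))$. Otherwise it is *false*.

An *honest* agent never commits a violation in a block, and plays as follows.

- At NEW, agent 1 sets his key to $(0,0)$, and agent 2 draws his key uniformly.
- At each of his WRITE stages, he draws a fresh uniform key. He remembers it with its tag.
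- At his READ stages, he loads these pairs in order. If no pair is available, he leaves his registers unchanged.
- He goes *out* the first time he sees that his opponent is invalid.

An honest agent 2 also fixes an integer $n\ge1$ and uses the *$n$-schedule*
$$\text{NEW},\ \text{WRITE}_1,\ (\text{WRITE}_2,\text{WRITE}_1)^{n-1},\ \text{REWIND},\ \text{READ}_1,\ \text{CHECK}_2,\ (\text{READ}_2,\text{CHECK}_1,\text{READ}_1,\text{CHECK}_2)^{n-1}.$$
A complete block of this schedule has $6n-1$ stages and asks agent 1 for $n$ reports.

Suppose one agent is honest. His *score* is his net receipt from fines and challenges in the block. Let $V$ be the number of stages of the block at which his opponent commits a violation. We use two events.

- *Forgery:* the opponent's first false report leaves him valid, and he has committed no violation in the block up to and including that stage.
- *Recall*, defined when agent 2 is honest and the block is complete: $V=0$ and all $n$ reports of agent 1 are true.

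**Lemma 1.** *Suppose one agent is honest in a block.*

*(i) His score is at least $2V-1$.*

*(ii) If there is no forgery, he loses no challenge before the opponent's first violation, and none at all if $V=0$.*

*(iii) Suppose he is agent 2, the block is complete, $V=0$, and neither forgery nor recall occurs. Then he wins a challenge.*

**Lemma 2.** *Suppose one agent is honest in a block, and condition on any history before the block.*

*(i) For every strategy of the opponent, forgery has probability at most $2/q$.*

*(ii) If the honest agent is agent 2, using the $n$-schedule, and agent 1 uses an $m$-bit strategy, then recall has probability at most $2^mq^{-n}$.*

## V. Main Results

We begin with the accuracy that can always be achieved.

**Theorem 1 (Upper bound).** *Consider a game with perfectly controlled dynamics, any number of agents, and possibly a common observation. Suppose $|u_t^i|\le U$ and $|\mathcal A^i||\mathcal Y^i|\le2^b$ for all $i$ and $t$, where $b\ge1$. For every $m$, the game has a $2U(bT/m+1)$-equilibrium in $m$-bit strategies.*

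One game shows that this order cannot be improved.

**Theorem 2 (Matching lower bound).** *The zero-sum game $\Gamma_{16}$ is time-invariant. It has perfectly controlled dynamics, deterministic private observations, no common observation, and stage utilities in $[-4,4]$. For all $T$ and $m$, every $m$-bit strategy of agent 1 satisfies*
$$\operatorname{loss}(g^1)\ge\frac{T}{24m}-10.$$

By (1) and Theorem 1, the least equilibrium error attainable with $m$ bits in $\Gamma_{16}$ is $\Theta(T/m)$ for $1\le m\le T/480$. For long horizons, a small error $\delta$ per stage therefore takes $2^{\Theta(1/\delta)}$ private states.

The game $\Gamma_{16}$ does not satisfy (A3). The next result allows private observations that are almost pure noise.

**Theorem 3 (Noisy observations).** *For every $\delta\in(0,1)$ there are constants $c,c'>0$ such that every $m$-bit strategy of agent 1 satisfies*
$$\operatorname{loss}(g^1)\ge\frac{c\,T}{m\log(2m)}-c'\tag{2}$$
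*in the following zero-sum games.*

*(i) One time-invariant game whose common observation is a component of agent 2's last action. Here (2) holds for all $T$ and $m$.*

*(ii) For each $m$, a game with no common observation whose utilities and observation laws are periodic in $t$. Here (2) holds for that $m$ and all $T$.*

*These games have perfectly controlled dynamics. Their alphabet sizes and stage utilities are bounded by absolute constants. In every state, each private observation law has full support and is within total variation distance $\delta$ of uniform.*

**Corollary 1.** *In $\Gamma_{16}$, every $\varepsilon$-equilibrium in SIB strategies, for any recursively updated statistic, satisfies*
$$\max_t|\mathcal S_t^1|\ge 2^{\,T/(48(\varepsilon+5))-1}.$$
*For $S_t^1=(A_{t-1}^1,Y_t^1)$, every such equilibrium has $\varepsilon=\Omega(T)$. The latter statement also holds in a periodic game from Theorem 3(ii), which satisfies (A3) and has no common observation.*

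In particular, for large $T$ these games have no SIB-PBE based on the statistic proposed in [1, Section V-C].

Theorem 1 relies on the agents' ability to reset the state. If the state can also record who won, the loss per stage stays constant until the memory is proportional to the horizon.

**Theorem 4 (General dynamics).** *For every prime power $q$ there is a finite, time-invariant, two-agent zero-sum game that satisfies (A2) and (A3), has no common observation, and has stage utilities in $[-1,1]$, in which every $m$-bit strategy of agent 1 satisfies*
$$\operatorname{loss}(g^1)\ge\Big(1-\frac{11}{q}\Big)T-\frac{6m}{\log q}-12.$$

Agent 1's entire history in this game takes $O(T\log q)$ bits. For large $q$, a strategy that loses at most $1/2$ per stage over a long horizon can therefore save only an absolute constant factor.

## VI. Discussion

*Teams and games.* In a team with perfectly controlled dynamics, a fixed action sequence that maximizes $\sum_{t\ge2}u_t(a_{t-1},a_t)$ is within $2U$ of optimal and needs no memory. Theorem 2 shows that the same accuracy can take $\Omega(T)$ bits when the agents' interests are opposed. Both hidden actions and state-dependent utilities matter. If the state is commonly observed, backward induction gives a Markov equilibrium. If utilities do not depend on the state, the agents can play an equilibrium of each stage game.

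*Noise.* It is argued in [1, Section VII] that equilibria relying on the distant past rest on delicate agreements, which become less plausible as information grows more asymmetric. Our games involve no agreement. Agent 1 must remember because agent 2 can profit from his forgetting, with a strategy that depends only on $m$. In Theorem 3, heavier noise changes only the constants.

*Limits of the results.* We do not know whether the logarithm in (2) is necessary. We also leave open whether a bound like (2) holds, under perfectly controlled dynamics, for a single game that is time-invariant, satisfies (A3), and has no common observation. In Theorem 4, (A2) and (A3) are met through a rarely visited state, and the transition probabilities are not uniformly positive. Theorem 1 gives approximate Nash equilibria and makes no claim about sequential rationality.

## VII. Conclusion

A system that forgets everything after one step need not give strategic agents a finite, time-invariant information state. Under perfectly controlled dynamics, the worst-case equilibrium error with $m$ bits is of order $T/m$, for $m$ up to a constant fraction of $T$. Guaranteeing a small sufficient private statistic in games with hidden actions therefore requires further restrictions on observations or utilities.

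## Appendix

**Proof of Lemma 1.** (i) A challenge requires both agents to be *in*, and leaves one of them *out*. The honest agent never returns to *in* within the block, and the opponent can return only through a violation. So there are at most $1+V$ challenges, and the score is at least $3V-(1+V)$.

(ii) Consider the stages before the first violation. Until the opponent makes a false report, the honest agent's reports are true. Indeed, he has a true pair for each of his positions up to $K$. Position $K+1$ belongs to agent 2, and an $n$-schedule never reaches it.

A true report is valid when checked against the anchor, for report 1, or against the preceding true report. So until the first false report, the honest agent does not go *out*, and the opponent loses any challenge he makes.

Without forgery, the first false report is invalid. If the block continues, its next stage is the honest agent's CHECK stage. He goes *out*, and wins a challenge if the opponent is still *in*. No challenge occurs later in the block.

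(iii) Since $V=0$ and recall fails, agent 1 makes a false report, and the first one is invalid. At the next stage agent 2 wins a challenge, unless agent 1 is already *out*. In that case agent 1 challenged earlier and lost. ∎

**Proof of Lemma 2.** We first construct the block in a way that separates the opponent's view from the first coordinates of the honest keys. Write $\kappa(j)=(\alpha(j),\beta(j))$.

For each position $j\le T$ of the honest agent, draw independent uniform elements $\alpha(j),\gamma(j)\in\mathbb F_q$. Run the opponent's strategy in a *simulation*. Give him $\gamma(j)$ when he is due to see $\tau(j+1)$, the symbol for "valid" at each of his CHECK stages, and $0$ otherwise. The labels are his own choices if he is agent 2, and follow the fixed schedule if he is agent 1. The simulation does not use the honest agent's $\alpha(j)$.

If the opponent writes $\kappa(j+1)$ with no violation so far, set
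$$\beta(j)=\gamma(j)-\alpha(j)\alpha(j+1)-\alpha(j)^2\beta(j+1).\tag{3}$$
Otherwise set $\beta(j)=\gamma(j)$.

Fix the opponent's private randomness. Whether he writes $\kappa(j+1)$, and what he writes, depend only on the $\gamma(j')$ with $j'<j$. The map from the pairs $(\alpha(j),\gamma(j))$ to the honest keys is therefore triangular and bijective. So the honest keys are independent, uniform, and independent of the opponent's randomness, as honest play requires.

With these keys, (3) gives $\tau(j+1)=\gamma(j)$. By the proof of Lemma 1(ii), the simulated validity symbols are also correct until the opponent's first violation or false report. His real and simulated play thus agree up to and including that stage.

(i) Suppose his first false report is $(\hat\alpha,\hat\beta,\hat\tau)$, at position $k$, with no violation so far. If $k\le K$, it is valid exactly when
$$\hat\tau-\tau(k)=\alpha(k-1)\big(\hat\alpha-\alpha(k)\big)+\alpha(k-1)^2\big(\hat\beta-\beta(k)\big).$$
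The index $k$ and the three coefficients are determined by the simulation. The coefficients are not all zero, because the report is false. Given the simulation, $\alpha(k-1)$ is uniform, so the equation holds with probability at most $2/q$.

If $k=K+1$, the simulation has not used $\gamma(K)=\beta(K)$. The report is then valid with probability $1/q$.

(ii) In the simulation, the vector $\boldsymbol\tau$ of agent 1's $n$ tags is uniform on $\mathbb F_q^n$. Let $M$ be his memory at REWIND, after he has seen the last tag. Continue the simulation to the end of the block, and let $\hat{\boldsymbol\tau}$ be the vector of tags he reports. His simulated observations after REWIND do not depend on $\boldsymbol\tau$. Hence $\hat{\boldsymbol\tau}$ and $\boldsymbol\tau$ are independent given $M$, and
$$\mathbb P\{\hat{\boldsymbol\tau}=\boldsymbol\tau\}
=\sum_{\mu,w}q^{-n}\,\mathbb P\{M=\mu\mid\boldsymbol\tau=w\}\,\mathbb P\{\hat{\boldsymbol\tau}=w\mid M=\mu\}\le2^mq^{-n}.$$
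Under recall, real and simulated play agree throughout the block, so $\hat{\boldsymbol\tau}=\boldsymbol\tau$. ∎

**Proof of Theorem 1.** Put $L=1+\lfloor m/b\rfloor$. Divide the horizon into $\lceil T/L\rceil$ intervals of length at most $L$.

For an interval $\{s,\dots,e\}$, define an auxiliary game. At stage $s$ the agents have no information and receive no utility. At stages $s+1,\dots,e$ they observe and are paid as in the original game. Since $X_{s+1}=A_s$, this game does not depend on earlier play. It is finite with perfect recall, so it has a Nash equilibrium in behavioral strategies.

Let the agents play these equilibria in succession. Each stores at most $L-1$ pairs $(A_{t-1}^i,Y_t^i)$, which takes at most $m$ bits.

Suppose one agent deviates. Conditional on the history before the actions of stage $s$, his play in the interval is a strategy of the auxiliary game, and the others play its equilibrium. So he gains nothing in expectation over stages $s+1,\dots,e$. He gains at most $2U$ at stage $s$. His total gain is at most $2U\lceil T/L\rceil\le2U(bT/m+1)$. ∎

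**Proof of Theorem 2.** We first bound the value. Let agent 1 be honest in every block. If the first label is not NEW, he sets his status to *out* at stage 1 and keeps his registers fixed until the first block. This costs at most $4$.

By Lemma 1(i) and (ii), his score in a block is always at least $-1$, and is nonnegative without forgery. By Lemma 2(i), his expected score is at least $-1/8$. He also collects the fee of $1/4$. Hence $v_T\ge-4$.

Now let agent 1 use an $m$-bit strategy. Agent 2 names NEW at stage 1, a stage that costs him at most $4$. He then plays honestly with the $m$-schedule. By Lemma 2, the probability of forgery or recall in a complete block is at most
$$\tfrac18+2^m16^{-m}\le\tfrac14.$$
By Lemma 1, his score is at least $1$ outside these events and at least $-1$ on them. His expected gain in a complete block, after the fee, is at least $\frac34-\frac14-\frac14=\frac14$.

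There are at least $T/(6m)-1$ complete blocks. A final incomplete block costs him at most $5/4$. Thus $J^1\le-T/(24m)+6$. Together with $v_T\ge-4$, this proves the theorem. ∎

**Proof of Theorem 3.** We let agent 2 slow the game down so that symbols can be decoded. A guessing penalty makes him pay for the errors he causes by going too fast. Put
$$\lambda=\delta/2,\qquad\rho=1+\lambda^2/2,\qquad\theta=\frac{\rho-1}{\rho+1}\le\lambda.$$

*Step 1: The game.* Modify $\Gamma_{16}$ as follows. Agent 1 has an additional binary register, the *coin*. Agent 2's action also contains a binary *guess* and the *mode* of the next stage, *wait* or *go*. He chooses both freely. The label and mode form the common observation.

- At a wait stage, the rules require all registers and the label to stay unchanged. There is no fee or challenge.
- At a go stage, the rules and transfers of $\Gamma_{16}$ apply, and agent 1 may change the coin. Agent 2 pays $30$ if his guess differs from the coin in $X_t$.
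- Every violation costs the fine of $3$ and a *surcharge* of $30$.

The score still counts only fines and challenges. Blocks now begin at go stages labelled NEW. A *slot* consists of the stages after one go stage, up to and including the next.

At every stage, each agent sees his symbol from Table I plus independent noise in $\mathbb F_{16}$. The noise is set to $0$ with probability $\lambda$ and is otherwise uniform. Agent 2 also sees the coin, flipped independently with probability $1/(1+\rho)$. These laws have full support and are within $\lambda+\theta/2\le\delta$ of uniform.

An honest agent acts at go stages, using the most frequent symbol he saw in the slot. Honest agent 1 redraws the coin uniformly at each go stage. Honest agent 2 guesses the majority of the slot's coin signals.

*Step 2: Decoding.* Call a completed slot *bad* if $0$ is not the unique most frequent value of the honest agent's symbol noise in it. By Hoeffding's inequality, a sum of $r$ independent variables in $[-1,1]$, each with mean $a>0$, is nonpositive with probability at most $e^{-ra^2/2}$. Comparing $0$ with each of the other 15 values, a slot of fixed length $r$ is bad with probability at most
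$$15e^{-r\lambda^2/2}\le15\rho^{-r}.\tag{4}$$

Lemma 1(i) holds regardless of decoding errors. For the other statements, compare each block with an *ideal run*, using the same randomness, in which the honest agent is told his true symbol at each go stage. If the real block has no violation and no bad slot, the two runs coincide.

Lemmas 1 and 2 hold for the ideal run. In Lemma 1, ignore the wait stages, which change no register before the first violation. In the simulation of Lemma 2, give the opponent a noisy copy of the simulated symbol at each stage of a slot. His observation noises and the honest agent's coins, if any, are independent of the keys and can be counted as part of his randomness. For Lemma 2(ii), take $M$ at the go stage of REWIND. The common observations follow a fixed schedule there, and the later simulated observations remain independent of the tags.

*Step 3: The value.* Let agent 1 be honest, and handle the stages before the first block as in Theorem 2. They cost him at most $34$. His score in a block is always at least $-1$. It is nonnegative unless the block has a bad slot or the ideal run has a forgery. The fee covers the expected cost of forgery, so it remains to pay for bad slots.

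Condition on the history before a slot that begins inside a block. Let $R$ be its length, with $R=\infty$ if it is not completed by the horizon. Agent 1's actions at wait stages do not depend on his noise. Hence $R$ is independent of his noise from the start of the slot onward. By (4), the slot is bad with probability at most $15\,\mathbb E\rho^{-R}$.

Agent 2 begins the slot with a uniform belief about the fresh coin. Each signal changes his posterior odds by a factor of $\rho$ or $1/\rho$. Given his information at the go stage, any guess is therefore wrong with probability at least
$$\frac1{1+\rho^R}\ge\frac{\rho^{-R}}2.$$
Averaging over the preceding history and the coin, his expected guessing payment is at least $15\,\mathbb E\rho^{-R}$. Summed over slots, these payments cover the expected number of bad slots. Therefore $v_T\ge-34$.

*Step 4: Bounded memory.* Let agent 1 use an $m$-bit strategy. Agent 2 starts a block at stage 2 and plays honestly with the $m$-schedule, giving every subsequent slot the length
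$$r=\lceil2\theta^{-2}\ln(2880m)\rceil.$$
Put $\xi=e^{-r\theta^2/2}\le1/(2880m)$.

Each slot is bad with probability at most $15\xi$. As in Theorem 2, agent 2's expected score in a complete block is at least $1-2(\frac14+6m\cdot15\xi)$.

His guess is wrong only if at least half of the slot's coin signals are flipped, or if agent 1 commits a violation in the slot. The first event has probability at most $\xi$. In the second, the surcharge covers the payment. Charging each guess to the block in which its slot begins, his expected gain in a complete block is at least
$$\tfrac12-180m\xi-\tfrac14-6m\cdot30\xi\ \ge\ \tfrac18.$$
There are at least $T/(6mr)-1$ complete blocks. The first two stages and a final incomplete block cost him at most an absolute constant in expectation. With Step 3, this gives $\operatorname{loss}(g^1)\ge T/(48mr)-O(1)$ and proves (i).

*Step 5: Removing the common observation.* Fix $m$. Delete the label and mode from the actions and the state. Prescribe them as functions of $t$, following the periodic schedule of Step 4 with the first block starting at stage 1. No common observation remains. Step 3 holds for every schedule, and Step 4 uses this one. Both bounds persist, which proves (ii). ∎

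**Proof of Corollary 1.** Take $m=\max\{1,\lceil\log\max_t|\mathcal S_t^1|\rceil\}$. Theorem 2 and (1) give $m\ge T/(48(\varepsilon+5))$, which implies the first claim. For $S_t^1=(A_{t-1}^1,Y_t^1)$, we can take $m$ to be an absolute constant in both families of games, because their alphabet sizes are bounded. Apply (1) with Theorem 2, or with Theorem 3(ii) for that $m$. ∎

**Proof of Theorem 4.** Start from $\Gamma_q$, and make it a violation to name NEW as the next label. Add to the state an unobserved *verdict* $D_t\in\{-1,0,1\}$. If $D_t\ne0$, then $D_{t+1}=D_t$. Otherwise $D_{t+1}$ is the sign of agent 1's net receipt from the fines and challenges that the rules assign at stage $t$. Agent 1's stage utility is now just $D_t$.

Add one more state $\bot$. There the utility is $0$, the private observations are independent and uniform, and the next state is uniform over all states, including $\bot$. With probability $1-1/q$, the game begins in a fixed *start state* with label NEW and verdict $0$. Otherwise it begins in a uniform state. Under any action sequence, the system stays in $\bot$ for any given number of stages with positive probability. This gives (A2) and (A3).

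Suppose the game begins in the start state. Until the verdict is set, play stays within one block. By Lemma 1(ii), the verdict can go against an honest agent only after a forgery. A challenge lost at the same stage as the opponent's violation is outweighed by the fine. By Lemma 2(i), honest play by agent 1 gives
$$v_T\ge-\Big(\frac1q+\frac2q\Big)T.$$

Now let agent 1 use an $m$-bit strategy, and put $n=\lceil m/\log q\rceil+1$. Then $6n\le6m/\log q+12$, so the theorem is trivial if $T<6n$. Otherwise, let agent 2 play one honest block with the $n$-schedule, choose an allowed label at its last stage, and play arbitrarily afterwards.

By Lemma 2, with probability at least $1-4/q$ the game begins in the start state and neither forgery nor recall occurs. On this event, Lemma 1(ii) and (iii) show that agent 1 commits a violation or loses a challenge within the block, and that the verdict has not favored him earlier. His total utility is then at most $-(T-6n)$. In every case it is at most $T$. Hence
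$$J^1\le-T+6n+\frac{8T}{q}.$$
Subtracting this from the lower bound on $v_T$ proves the theorem. ∎
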